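\documentclass[10pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newcommand{\vA}{\mathbf{A}}
\newcommand{\vB}{\mathbf{B}}
\newcommand{\vC}{\mathbf{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\prox}{\mathbf{prox}}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\Min}{minimize}
\newcommand{\st}{\mathrm{subject~to}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{Finite-Horizon Acceleration of the Alternating Direction\\ Method of Multipliers by Dummy Variables}
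\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The alternating direction method of multipliers (ADM or ADMM) acts on a formulation of a problem, and dummy variables produce infinitely many formulations of the same problem. On the usual ones, the worst-case KKT residual after $K$ iterations is of order $K^{-1/2}$. Can another formulation do better if the algorithm is left untouched?

We show that it can, and we determine by how much. Consider two-block convex problems that have a saddle point. We allow formulations that keep the objective, add $m$ dummy variables through linear constraints with scalar coefficients, and have one separate subproblem for each objective function. They are initialized by a linear rule that is exact at solutions. They may depend on a horizon $K$, but not on the problem. Up to logarithmic factors, the smallest KKT residual of the original problem that unmodified ADM can guarantee throughout iterations $K,\dots,2K$ is
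\[
\frac1{(m+1)\sqrt K}+\frac1K
\]
times the initial distance to a saddle point. Thus about $\sqrt K$ dummy variables are necessary and sufficient to reach the accelerated rate $1/K$, again up to logarithms. The upper bound is attained by an explicit formulation. The lower bound already holds for the problem of intersecting two lines in the plane.
\end{abstract}

\section{Introduction}
The Alternating Direction Method of Multipliers (ADM or ADMM) \cite{GM75,GM76} is a standard tool for convex problems of the form
\begin{equation}\tag{P1}\label{P1}
\left\{\begin{array}{ll}\Min\limits_{x,y}& f(x)+g(y)\\ \st& \vA x+\vB y=b.\end{array}\right.
\end{equation}
Given a parameter $\lambda>0$, it repeats three steps:
\begin{enumerate}
\item $x^{k}\in\argmin_x f(x)+(2\lambda)^{-1}\|\vA x+\vB y^{k-1}-b+\lambda z^{k-1}\|^2$,
\item $y^{k}\in\argmin_y g(y)+(2\lambda)^{-1}\|\vA x^k+\vB y-b+\lambda z^{k-1}\|^2$,
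\item $z^k=z^{k-1}+\lambda^{-1}(\vA x^k+\vB y^k-b)$.
\end{enumerate}
If a saddle point exists, the KKT residual of the $K$th iterate is $O(K^{-1/2})$ \cite{HY,DY}. The exponent is sharp \cite{DY}, and averaging the iterates with equal weights does not improve it \cite{CSYZZ}. Rates of order $1/K$ for the last iterate have been obtained by changing the algorithm, using momentum or Halpern anchoring with coefficients that vary from step to step \cite{LL,Kim,Lieder,SYZZ}.

\subsection{ADM depends on the formulation}\label{sec:11}
A problem usually reaches the form \eqref{P1} by way of dummy variables, and they can be introduced in more than one way. Yan and Yin \cite{YY} list twelve ADM algorithms for the problem
\begin{equation}\label{uv}
\Min_x\ u(x)+v(\vC x)
\end{equation}
and ask which of them work better. They prove that many of the twelve generate the same iterates up to a change of variables. Among the remaining ones they recommend choosing by the cost of the subproblems, and they leave iteration complexity aside.

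The list need not stop at twelve. We may copy a variable, copy the copy, or insert a slack variable and then constrain it to vanish. Each such step leaves the objective and the type of the subproblems unchanged, but gives a new ADM algorithm. Taken in full, the question of \cite{YY} therefore asks how fast ADM is on the best formulation, and how many dummy variables that formulation needs.

One may expect redundant variables only to slow the method down. For instance, if $f$ and $g$ are indicator functions of subspaces, then every such formulation is again a problem about two subspaces, which is the classical slow case for ADM \cite{BBNPW,DY}.

\subsection{Contributions}
This paper answers the question up to logarithmic factors, for the following class of formulations (Definition~\ref{def:form}). The dummy variables lie in the constraint space of \eqref{P1} and enter only through linear constraints with scalar coefficients. Each of $f$ and $g$ keeps one subproblem of its own. The initialization is linear in the starting point and is exact at solutions.

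Let $\cE(m,K)$ be the smallest KKT residual that ADM on such a formulation with at most $m$ dummy variables guarantees at all of the iterations $K,\dots,2K$. The residual is that of the original problem, divided by the initial distance to a saddle point, and the guarantee must hold for all problems satisfying Assumptions~\ref{as1} and~\ref{as2}. We prove that, for absolute constants $c,C>0$ and all $m\ge0$ and $K\ge2$,
\begin{equation}\label{main}
c\left(\frac{1}{(m+1)\sqrt K\log^3K}+\frac1K\right)\ \le\ \cE(m,K)\ \le\ C\left(\frac{\log^2K}{(m+1)\sqrt K}+\frac{\log K}{K}\right).
\end{equation}
In other words, with $m$ dummy variables the iteration complexity of ADM is
\[
\frac{1}{(m+1)^2\varepsilon^2}+\frac1\varepsilon
\]
up to powers of $\log(1/\varepsilon)$.

The upper bound (Theorem~\ref{thm:upper}) shows that the exponent $1/2$ is a property of the usual formulations and not of ADM. The algorithm consists of the three steps above with a constant parameter, and it uses no relaxation, averaging, or restart. The formulation and the parameter depend on $m$ and $K$ only. No smoothness, strong convexity, or error bound is assumed. To our knowledge, it was not known that a reformulation alone can improve the worst-case exponent.

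The lower bound (Theorem~\ref{thm:lower}) shows that no choice of constraints, weights, parameter, or update order in this class does essentially better. In particular, a fixed number of dummy variables never improves the exponent, so the dependence on the horizon $K$ cannot be avoided.

We do not claim a cheaper solver than Halpern-accelerated ADM \cite{SYZZ}, which attains $O(1/K)$ with a fixed number of stored vectors. Our subject is what ADM itself can do.

Several earlier ideas are close to ours. Auxiliary variables were added to saddle flows in \cite{YM}, together with quadratic terms, and passive filters were added in \cite{YHYF}. In both cases the aim was asymptotic convergence. The correspondence between algorithms and electric circuits is developed in \cite{BPRS}. In that language, dummy variables provide capacitors and inductors but no resistors. We imitate the missing friction by a family of oscillators, a device from statistical mechanics \cite{FKM}, and we analyze the result with a Zames--Falb multiplier \cite{ZF} with exponential weights, as in \cite{LRP}. Enlarging the state space is known to speed up Markov chains \cite{CLP}, and \cite{FB} relates this to the advantage of ADM over gradient descent on quadratic consensus problems. Reformulations that make ADM parallel are studied in \cite{SWYY}. Finally, \cite{GPD} proves a $K^{-1/2}$ lower bound for each fixed stationary gradient method with finite memory. Our lower bound must be uniform over formulations whose size and coefficients change with $K$.

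\subsection{Organization}
Section~\ref{sec:notation} fixes the notation and assumptions. Section~\ref{sec:problems} defines the formulations and the quantity $\cE(m,K)$. The upper bound in \eqref{main} is proved in section~\ref{sec:upper} and the lower bound in section~\ref{sec:lower}. Section~\ref{sec:app} applies the construction to a total variation model.

\section{Notation, definitions, and assumptions}\label{sec:notation}
All spaces are real Hilbert spaces, $\vA$ and $\vB$ are bounded linear maps, and $\cG$ is the space that contains $b$. We write $\iota_S$ for the indicator function of a set $S$ and $\prox_h(w)=\argmin_s h(s)+\frac12\|s-w\|^2$. The letters $c$ and $C$ without subscripts denote positive absolute constants that may change from line to line. Up to a sign, the functions
\[
F(s)=\inf\{f(x):\vA x=s\},\qquad G(t)=\inf\{g(y):b-\vB y=t\}
\]
are those used in \cite{YY}.

\begin{assumption}\label{as1}
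The functions $f,g,F,G$ are proper, closed, and convex, and the two infima are attained when they are finite.
\end{assumption}
\begin{assumption}\label{as2}
There is a \emph{KKT pair}, that is, a pair $(s^*,z^*)$ with $-z^*\in\partial F(s^*)$ and $z^*\in\partial G(s^*)$.
\end{assumption}

A sequence $v=(v^k)_{k\ge1}$ is extended by zero to $k\le0$, and $(\Delta v)^k=v^k-v^{k-1}$. For a fixed vector $a$, the sequence $v-a$ has the terms $v^k-a$ for $k\geq 1$ and is also extended by zero. If $H(1-\xi)=\sum_{i\ge0}H_i\xi^i$ near $\xi=0$ with real coefficients, we set
\[
(H(\Delta)v)^k=\sum_{i\ge0}H_iv^{k-i}.
\]
Products of functions then correspond to compositions of operators. If $H(\zeta)=\int_0^\infty\psi(\tau)\ee^{-\zeta\tau}d\tau$ with $\psi$ bounded, we call $\psi$ the \emph{kernel} of $H$. In that case
\begin{equation}\label{coef}
H_i=\int_0^\infty\psi(\tau)\,\frac{\tau^i\ee^{-\tau}}{i!}\,d\tau .
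\end{equation}
Given $K$ and $\delta\in(0,1)$, define
\[
\langle v,w\rangle_\delta=\sum_{k=1}^{2K}(1+\delta)^k\langle v^k,w^k\rangle,\qquad
\DD_\delta=\{\zeta\in\mathbb C:|1-\zeta|^2\le1+\delta\},
\]
and let $\|\cdot\|_\delta$ be the associated norm. On the boundary $\partial\DD_\delta$ we have $\Re\zeta=(|\zeta|^2-\delta)/2$. Hence $\Re\zeta\ge-\delta/2$ on $\DD_\delta$.

\begin{lemma}\label{lem:parseval}
If $H$ is analytic in a neighborhood of $\DD_\delta$, then
\[
\|H(\Delta)v\|_\delta\le\max_{\partial\DD_\delta}|H|\cdot\|v\|_\delta,\qquad
\langle H(\Delta)v,v\rangle_\delta\ge\min_{\partial\DD_\delta}\Re H\cdot\|v\|_\delta^2 .
\]
In addition, $\langle\Delta v,v\rangle_\delta\ge\frac12\|\Delta v\|_\delta^2-\frac\delta2\|v\|_\delta^2$.
\end{lemma}
\begin{proof}
Setting $v^k=0$ for $k>2K$ changes none of these quantities. The first two claims then follow from Parseval's identity on the circle $|\xi|^2=1+\delta$. For the last one, sum the identity $2\langle\Delta v^k,v^k\rangle=\|\Delta v^k\|^2+\|v^k\|^2-\|v^{k-1}\|^2$ with the weights $(1+\delta)^k$.
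\end{proof}

The next lemma is a weighted form of the Zames--Falb inequality \cite{ZF,LRP}.

\begin{lemma}\label{lem:zf}
Let $h$ be proper, closed, and convex, let $\bar p\in\partial h(\bar s)$, and let $p^k\in\partial h(s^k)$ for $k\ge1$. Suppose that $\Pi(1-\xi)=1-\sum_{i\ge0}\theta_i\xi^i$ with $\theta_i\ge0$ and $\sum_i\theta_i(1+\delta)^i\le1$. Then $\langle\Pi(\Delta)(p-\bar p),s-\bar s\rangle_\delta\ge0$.
\end{lemma}
\begin{proof}
After a translation and the subtraction of an affine function, we have $\bar s=\bar p=0$ and $h(0)=0$. Then $h$ and its conjugate $h^*$ are nonnegative. The Fenchel--Young inequality gives $\langle p^j,s^k\rangle\le h(s^k)+h^*(p^j)$, with equality if $j=k$. Therefore
\[
\sum_{k=1}^{2K}(1+\delta)^k\sum_{i<k}\theta_i\langle p^{k-i},s^k\rangle
\le\sum_{k=1}^{2K}(1+\delta)^k\big(h(s^k)+h^*(p^k)\big)=\langle p,s\rangle_\delta .\qedhere
\]
\end{proof}

\section{Equivalent problems}\label{sec:problems}
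With $s=\vA x$ and $t=b-\vB y$, problem \eqref{P1} becomes the \emph{master problem} of \cite{YY}:
\begin{equation}\tag{P2}\label{P2}
\Min_{s,t}\ F(s)+G(t)\qquad\st\ s-t=0 .
\end{equation}
Evaluating a proximal map of a multiple of $F$ amounts to solving an $x$-subproblem of ADM, and likewise for $G$ and $y$. We therefore work with \eqref{P2}. Any formulation below can be written in terms of $x$ and $y$ by substituting for $s$ and $t$.

\begin{definition}\label{def:form}
A \emph{formulation with $m$ dummy variables} is a problem
\begin{equation}\tag{P3}\label{P3}
\Min_{X_1,X_2}\ F(s)+G(t)\qquad\st\ M_1X_1+M_2X_2=0,
\end{equation}
together with a parameter $\lambda>0$ and an initialization of Algorithm~\ref{alg}, with the following properties.
\begin{enumerate}
\item The variables $s$, $t$, and $m$ further variables in $\cG$ are divided into two blocks $X_1$ and $X_2$. The real matrices $M_1$ and $M_2$ have full column rank. The constraints can be satisfied for given $s$ and $t$ if and only if $s=t$.
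\item If $s$ and $t$ are in the same block, then the subproblem of that block separates in $s$ and $t$ once its dummy variables are minimized out.
\item Each component of $X_2^0$ and $U^0$ is a fixed linear combination of the components of a starting pair $(s^0,z^0)\in\cG^2$. If $(s^0,z^0)$ is a KKT pair, then all the residuals \eqref{res} are zero.
\end{enumerate}
\end{definition}

In Algorithm~\ref{alg}, $\Phi_1$ and $\Phi_2$ are the parts of the objective that belong to the two blocks, and $U$ is $\lambda$ times the multiplier.

\begin{algorithm}[H]
\caption{ADM on \eqref{P3}}\label{alg}
\begin{algorithmic}
\STATE initialize $X_2^0$, $U^0$
\FOR{$k=1,2,\dots$}
\STATE $X_1^k=\argmin_{X_1}\Phi_1(X_1)+(2\lambda)^{-1}\|M_1X_1+M_2X_2^{k-1}+U^{k-1}\|^2$
\STATE $X_2^k=\argmin_{X_2}\Phi_2(X_2)+(2\lambda)^{-1}\|M_1X_1^k+M_2X_2+U^{k-1}\|^2$
\STATE $U^k=U^{k-1}+M_1X_1^k+M_2X_2^k$
\ENDFOR
\end{algorithmic}
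\end{algorithm}

The dummy variables of a block can be minimized out in closed form. So an iteration consists of one proximal step for $F$, one for $G$, and linear combinations of vectors. The optimality conditions of the two proximal steps provide subgradients $p^k\in\partial F(s^k)$ and $q^k\in\partial G(t^k)$. The KKT residual of the original problem \eqref{P2} is
\begin{equation}\label{res}
r_k=\big(\|s^k-t^k\|^2+\|p^k+q^k\|^2\big)^{1/2}.
\end{equation}
Let $R$ be the distance from $(s^0,z^0)$ to the set of KKT pairs.

\begin{definition}
$\cE(m,K)$ is the infimum of the numbers $\varepsilon$ for which some formulation with at most $m$ dummy variables satisfies
\[
r_k\le\varepsilon R,\qquad K\le k\le2K,
\]
for all $\cG$, all $F$ and $G$ that obey Assumptions~\ref{as1} and~\ref{as2}, and all starting pairs.
\end{definition}

Problem \eqref{P2} is itself a formulation with $m=0$. With $\lambda=1$, $t^0=s^0$, and $U^0=z^0$, it satisfies the standard estimate \cite{HY,DY}
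\begin{equation}\label{plain}
r_k\le CR/\sqrt{k}.
\end{equation}
The constraints $s=a$ and $t=a$, with the blocks $a$ and $(s,t)$, give a formulation with $m=1$. This is the formulation with three subproblems in \cite{YY} in the case $\vC=\mathbf I$.

\section{Acceleration of ADM by dummy variables}\label{sec:upper}

\subsection{A formulation with copies and slacks}
Let $\alpha_j,\beta_j,\nu_j>0$ for $j=1,\dots,n$. We introduce copies $a_0,a_j,a_j'$ of $s$ and slack variables $d_j,d_j'$, which makes $4n+1$ dummy variables:
\begin{equation}\tag{P4}\label{P4}
\left\{\begin{array}{lll}
\Min& F(s)+G(t)\\
\st& s-t-\sum_jd_j=0 &\text{with weight }1,\\
& s-a_0=0&\text{with weight }1,\\
& s-a_j=0&\text{with weight }\alpha_j/(1+\nu_j^2),\\
& a_j'-a_j=0&\text{with weight }\alpha_j/(\nu_j^2(1+\nu_j^2)),\\
& d_j'-d_j=0&\text{with weight }1/\beta_j,\\
& d_j=0&\text{with weight }\nu_j^2/\beta_j.
\end{array}\right.
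\end{equation}
Each constraint is understood to be multiplied by the square root of its weight. The first block consists of $s$ and the primed variables, and the second block consists of the rest.

We divide each component of $U$ by the same square root and call the results $u,u_0,u_j,u_j',v_j',v_j$, in the order of the constraints. A constraint $\ell=0$ with weight $w$ and scaled multiplier $v$ thus contributes $(2\lambda)^{-1}w\|\ell+v\|^2$ to the subproblems, and $v$ is updated by adding $\ell$. The initialization is
\[
t^0=a_0^0=a_j^0=s^0,\qquad d_j^0=0,\qquad u^0=\lambda z^0,\qquad v_j^0=\beta_j\nu_j^{-2}u^0,
\]
and the other multipliers start at zero. If $(s^0,z^0)$ is a KKT pair, this is a fixed point of Algorithm~\ref{alg} with zero residual. So \eqref{P4} satisfies Definition~\ref{def:form}.

Each pair of dummy variables behaves as an oscillator with frequency $\nu_j$.

\begin{proposition}\label{prop:rec}
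Let
\[
Y_n(\zeta)=\sum_{j=1}^n\frac{\alpha_j\zeta}{\zeta^2+\nu_j^2},\qquad Z_n(\zeta)=\sum_{j=1}^n\frac{\beta_j\zeta}{\zeta^2+\nu_j^2}.
\]
The iterates of ADM on \eqref{P4} satisfy $u^k=\lambda q^k$ and
\begin{subequations}\label{rec}
\begin{align}
\lambda p+u&=-(2\Delta+Y_n(\Delta))(s-s^0)+\Delta^2(u-u^0),\\
s-t&=(\Delta+Z_n(\Delta))(u-u^0).
\end{align}
\end{subequations}
\end{proposition}
\begin{proof}
In this proof, differences are taken after extending each variable by its initial value to $k\le0$. Put $\hat t=t+\sum_jd_j$, so that $\Delta u=s-\hat t$. The optimality conditions for $t$ and $s$ are $u=\lambda q$ and
\begin{equation}\label{opts}
\lambda p+(u+\Delta\hat t)+(u_0+\Delta a_0)+\sum_{j=1}^n\frac{\alpha_j}{1+\nu_j^2}(u_j+\Delta a_j)=0 .
\end{equation}
The condition for $a_0$ gives $u_0=0$ and hence $a_0=s$. The condition for $a_j'$ gives $u_j'=-\Delta a_j$, and the condition for $a_j$ gives $u_j=-u_j'/\nu_j^2=\Delta a_j/\nu_j^2$. Since $\Delta u_j=s-a_j$, we obtain
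\[
(\Delta^2+\nu_j^2)(a_j-s^0)=\nu_j^2(s-s^0).
\]
The $j$th term of the sum in \eqref{opts} is therefore $\alpha_j\Delta a_j/\nu_j^2=\alpha_j\Delta(\Delta^2+\nu_j^2)^{-1}(s-s^0)$. Together with $\hat t=s-\Delta u$, this proves the first equation.

The condition for $d_j'$ gives $v_j'=-\Delta d_j$, and the condition for $d_j$ gives $\beta_ju=\Delta d_j+\nu_j^2v_j$. By the choice of $v_j^0$, the latter also holds for $k\le0$. Since $\Delta v_j=d_j$, we get $(\Delta^2+\nu_j^2)d_j=\beta_j\Delta u$. The second equation now follows from $s-t=\Delta u+\sum_jd_j$.
\end{proof}

\subsection{Choice of the weights}
We first explain the choice informally. If $Y_n$ and $Z_n$ were small positive constants, then \eqref{rec} would converge linearly to the solution of a regularized problem. Over $2K$ iterations, $n$ oscillators can imitate a constant only at frequencies up to about $n/K$. ADM itself damps only the frequencies above about $K^{-1/2}$. We use heavy copies, represented by the term $h_1$ below, to exclude resonances between these two ranges.

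Let $\chi(\tau)=\sqrt{2/\pi}\,\ee^{-\tau^2/2}$. Let $h_0$, $h_1$, $h_2$ be the entire functions whose kernels are $\chi(\tau)$, $-\chi''(\tau)$, and $\int_\tau^\infty\chi$, respectively. For real $y$,
\begin{equation}\label{hfacts}
\Re h_0(\ii y)=\ee^{-y^2/2},\qquad \Re h_1(\ii y)=y^2\ee^{-y^2/2},\qquad\text{and}\qquad wh_2(w)=1-h_0(w).
\end{equation}
In particular, $h_0(0)=1$ and $h_1(0)=0$. Integration by parts shows that, uniformly as $|w|\to\infty$ in $\Re w\ge-1$,
\begin{equation}\label{hasy}
h_1(w)=\sqrt{2/\pi}\,w^{-1}+O(|w|^{-2}),\qquad h_2(w)=w^{-1}+O(|w|^{-2}).
\end{equation}
It also gives an absolute constant $C_0$ such that, for $\Re w\ge-1$ and $l=0,1,2$,
\begin{equation}\label{hbound}
|h_l(w)|\le C_0(1+|w|)^{-1},\qquad|h_l'(w)|\le C_0(1+|w|)^{-2}.
\end{equation}

The absolute constants $C_1\ge1$, $C_2\ge40$, $C_3\ge1$, and $0<\eta_0\le\min\{1/C_1,1/(2C_0)\}$ will be fixed in Lemma~\ref{lem:pos}. Given $K$, set
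\[
L=\log K,\qquad\delta=10L/K,\qquad\kappa=C_2\delta .
\]
Choose a bandwidth $\omega$ with
\begin{equation}\label{range}
\kappa/\eta_0\le\omega\le\sqrt\kappa ,
\end{equation}
and define $\eta=\kappa/\omega$, $\lambda=\sqrt{C_3\kappa}/\omega$, and
\[
Y(\zeta)=\lambda^2\omega\,\big(h_1(\zeta/\omega)+C_1\eta\,h_0(\zeta/\omega)\big),\qquad Z(\zeta)=\kappa\,h_0(\zeta/\omega).
\]
The data of \eqref{P4} are
\begin{equation}\label{weights}
n=\lceil8K\omega\sqrt L\,\rceil+1,\quad\nu_j=\frac{j-1/2}{K},\quad
\alpha_j=\frac{2\Re Y(\ii\nu_j)}{\pi K},\quad\beta_j=\frac{2\Re Z(\ii\nu_j)}{\pi K}.
\end{equation}
The weights are positive by \eqref{hfacts}. For large $K$, we have $\kappa\ge1/K$, $1\le\lambda^2\le K$, and $4n+1\le41K\omega\sqrt L$.

\subsection{The accelerated rate}
\begin{theorem}[Acceleration by dummy variables]\label{thm:upper}
Let $K$ exceed an absolute constant and let $\omega$ satisfy \eqref{range}. Under Assumptions~\ref{as1} and~\ref{as2}, ADM on \eqref{P4} with the above parameter $\lambda$ and the data \eqref{weights} satisfies
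\begin{equation}\label{upperomega}
r_k\le C\kappa^{3/2}\omega^{-1}R,\qquad K\le k\le2K .
\end{equation}
Consequently, for all $m\ge0$ and $K\ge2$,
\[
\cE(m,K)\le C\left(\frac{\log^2K}{(m+1)\sqrt K}+\frac{\log K}K\right).
\]
\end{theorem}

The proof uses two lemmas. The first says that the oscillators reproduce $Y$ and $Z$ for $2K$ iterations.

\begin{lemma}\label{lem:approx}
For large $K$, the operators $(Y_n-Y)(\Delta)$ and $(Z_n-Z)(\Delta)$ have norm at most $2K^{-12}$ with respect to $\|\cdot\|_\delta$.
\end{lemma}
\begin{proof}
We treat $Y$; the argument for $Z$ is the same. The kernel of $Y$ is the even function
\[
\psi(\tau)=C_3\kappa\big(-\chi''(\omega\tau)+C_1\eta\chi(\omega\tau)\big)=\frac2\pi\int_0^\infty\Re Y(\ii\nu)\cos(\nu\tau)\,d\nu ,
\]
and $|\psi(\tau)|\le C\ee^{-\omega^2\tau^2/4}$. The kernel of $Y_n$ is $\psi_n(\tau)=\sum_{j\le n}\alpha_j\cos(\nu_j\tau)$. Define $\nu_j$ and $\alpha_j$ by \eqref{weights} for all $j\ge1$. Poisson summation gives
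\[
\sum_{j\ge1}\alpha_j\cos(\nu_j\tau)=\sum_{l\in\mathbb Z}(-1)^l\psi(\tau+2\pi Kl).
\]
For $0\le\tau\le5K$, the terms with $l\ne0$ add up to at most $C\ee^{-\omega^2K^2/4}\le C\ee^{-25L^2}$ in absolute value. Since $\nu_n\ge8\omega\sqrt L$, we also have
\[
\sum_{j>n}\alpha_j\le C\int_{8\sqrt L}^\infty(1+y^2)\ee^{-y^2/2}dy\le CK^{-31}.
\]
Hence $|\psi_n-\psi|\le CK^{-31}$ on $[0,5K]$. Moreover, $|\psi_n|\le\psi_n(0)\le C$ everywhere. For $i<2K$, the probability density $\tau^i\ee^{-\tau}/i!$ has mass at most $2^{i+1}\ee^{-5K/2}\le\ee^{-K}$ beyond $5K$, by Markov's inequality applied to $\ee^{\tau/2}$. So \eqref{coef} shows that the first $2K$ coefficients of $Y_n-Y$ are at most $K^{-23}$ in absolute value. A shift by $i<2K$ places has norm at most $(1+\delta)^K\le K^{10}$, and the claim follows.
\end{proof}

The second lemma supplies the multiplier for Lemma~\ref{lem:zf}. Define
\[
\Pi(\zeta)=1-\eta\,h_2(\zeta/\omega).
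\]
The kernel of $1-\Pi$ is nonnegative, and $|1-\Pi(\zeta)|\le C_0\eta\le1/2$ for $\Re\zeta\ge-\delta$. By \eqref{coef} and this bound at $\zeta=-\delta$, the function $\Pi$ satisfies the hypothesis of Lemma~\ref{lem:zf}. The last identity in \eqref{hfacts} gives
\begin{equation}\label{piid}
\zeta\Pi=\zeta+Z-\kappa,\qquad\text{that is,}\qquad(\zeta+Z)/\Pi=\zeta+\kappa/\Pi .
\end{equation}

\begin{lemma}\label{lem:pos}
The constants $C_1,C_2,C_3,\eta_0$ can be chosen so that, for large $K$, the function $W=\Pi\cdot(2\zeta+Y)-\zeta$ satisfies $\Re W\ge\kappa$ on $\partial\DD_\delta$.
\end{lemma}
\begin{proof}
Write $w=\zeta/\omega$ and $\Pi Y=\lambda^2\omega\Psi(w)$, where
\[
\Psi=h_1+\eta\,\Theta-C_1\eta^2h_0h_2,\qquad\Theta=C_1h_0-h_1h_2 .
\]
By \eqref{hfacts} and the minimum principle, $\Re h_0>0$ and $\Re h_1\ge0$ on $\Re w\ge0$.

Consider the region $0\le\Re w\le|w|/2$. There $\Re(w^{-2})\le-\frac12|w|^{-2}$. So \eqref{hasy} gives $-\Re(h_1h_2)\ge c|w|^{-2}$ outside a compact part of the region. On that compact part, $\Re h_0$ has a positive minimum. We can therefore fix $C_1$ and $c_1>0$ such that $\Re\Theta\ge c_1(1+|w|)^{-2}$ in the whole region.

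If $-\eta/C_2\le\Re w<0$, we compare $h_1$ and $\Theta$ with their values at $\ii\operatorname{Im}w$, using the derivative bounds \eqref{hbound}. In both cases we find
\[
\Re\Psi(w)\ge\frac{\eta}{(1+|w|)^2}\Big(c_1-\frac{C}{C_2}-CC_1\eta\Big),\qquad-\frac{\eta}{C_2}\le\Re w\le\frac{|w|}2,
\]
where $C$ depends only on $C_0$. Fix $C_2$ large and $\eta_0$ small so that the bracket is at least $c_1/2$.

Let $\zeta\in\partial\DD_\delta$ with $|\zeta|\le1$. Since $\Re\zeta=(|\zeta|^2-\delta)/2$, the point $w$ lies in the range just treated. Using $\lambda^2\omega^2=C_3\kappa$ and $\omega\le\sqrt\kappa$, we get
\[
\Re(\Pi Y)\ge\frac{c_1C_3\kappa^2}{2(\sqrt\kappa+|\zeta|)^2},\qquad \Re\zeta\ge\frac{(\sqrt\kappa+|\zeta|)^2}4-\kappa .
\]
By \eqref{piid}, $W=\zeta-2(\kappa-Z)+\Pi Y$, and $|Z|\le C_0\kappa$. The inequality of arithmetic and geometric means yields
\[
\Re W\ge\kappa\big(\sqrt{c_1C_3/2}-3-2C_0\big).
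\]
Fix $C_3$ so that the right side is at least $\kappa$.

Finally, if $\zeta\in\partial\DD_\delta$ and $|\zeta|>1$, then $|\Pi Y|\le C\lambda^2\omega^2\le C\kappa$ by \eqref{hbound}. Thus $\Re W\ge\frac12-C\kappa\ge\kappa$ for large $K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Part 1: a regularized solution.} The operator $(s,q)\mapsto(\partial F(s)+q,\ \partial G^*(q)-s)$ is maximal monotone. By Minty's theorem \cite{BC}, there are $\bar p\in\partial F(\bar s)$ and $\bar q\in\partial G(\bar t)$ with
\begin{equation}\label{reg}
\bar p+\bar q=-C_1\lambda\kappa(\bar s-s^0),\qquad\bar s-\bar t=\lambda\kappa(\bar q-z^0).
\end{equation}
Let $(s^*,z^*)$ be the KKT pair nearest to $(s^0,z^0)$. Monotonicity gives
\[
C_1\langle\bar s-s^0,\bar s-s^*\rangle+\langle\bar q-z^0,\bar q-z^*\rangle\le0,
\]
and hence
\begin{equation}\label{regbound}
C_1\|\bar s-s^0\|^2+\|\bar q-z^0\|^2\le C_1R^2 .
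\end{equation}
So the residual of $(\bar s,\bar t,\bar p,\bar q)$ is at most $C_1\lambda\kappa R$. We show that the iterates approach this point.

\emph{Part 2: the error equations.} Put $\bar u=\lambda\bar q$ and
\[
\tilde s=s-\bar s,\qquad\tilde t=t-\bar t,\qquad\tilde p=\lambda(p-\bar p),\qquad\tilde u=u-\bar u .
\]
From now on we omit the argument $\Delta$ of an operator. Since $Y(0)=C_1\lambda^2\kappa$ and $Z(0)=\kappa$, equations \eqref{rec} and \eqref{reg} give
\begin{equation}\label{err}
\tilde p+\tilde u=-(2\Delta+Y_n)\tilde s+\Delta^2\tilde u+f_1,\qquad
\tilde s-\tilde t=(\Delta+Z_n)\tilde u+f_2 .
\end{equation}
Here $\one=(1,1,\dots)$ and
\begin{align*}
f_1&=-\big[(2\Delta+Y_n-Y(0))\one\big](\bar s-s^0)+[\Delta^2\one](\bar u-u^0),\\
f_2&=\big[(\Delta+Z_n-Z(0))\one\big](\bar u-u^0).
\end{align*}
The sequence $\Delta\one=(1,0,0,\dots)$ has norm at most $2$. By \eqref{hbound}, the entire functions $(Y(\zeta)-Y(0))/\zeta$ and $(Z(\zeta)-Z(0))/\zeta$ are bounded on $\DD_\delta$ by $C\lambda^2$ and $C$, respectively. Also $\|\one\|_\delta\le\sqrt{2K}K^{10}$. Thus Lemmas~\ref{lem:parseval} and~\ref{lem:approx} and the bound \eqref{regbound} imply
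\begin{equation}\label{forcing}
\|f_1\|_\delta+\|f_2\|_\delta\le C\lambda^2R\le CKR .
\end{equation}

\emph{Part 3: the energy estimate.} Let $v=\Pi\tilde u$. Lemma~\ref{lem:zf}, applied to $\lambda F$ and to $\lambda G$, gives
\[
0\le\langle\Pi\tilde p,\tilde s\rangle_\delta+\langle v,\tilde t\rangle_\delta
=\langle\Pi(\tilde p+\tilde u),\tilde s\rangle_\delta-\langle v,\tilde s-\tilde t\rangle_\delta .
\]
Substituting \eqref{err} and using \eqref{piid}, we obtain
\begin{multline}\label{energy}
Q+\langle W\tilde s,\tilde s\rangle_\delta+\kappa\langle\Pi^{-1}v,v\rangle_\delta
+\langle\Pi(Y_n-Y)\tilde s,\tilde s\rangle_\delta+\langle(Z_n-Z)\Pi^{-1}v,v\rangle_\delta\\
\le\langle\Pi f_1,\tilde s\rangle_\delta-\langle f_2,v\rangle_\delta ,
\end{multline}
where $Q=\langle\Delta\tilde s-\Delta^2v,\tilde s\rangle_\delta+\langle\Delta v,v\rangle_\delta$. Let $S^2=\|\tilde s\|_\delta^2+\|v\|_\delta^2$ and $\hat s=\tilde s-\Delta v$. By the last claim of Lemma~\ref{lem:parseval} and $\|\Delta v\|_\delta\le3\|v\|_\delta$,
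\begin{align*}
Q&=\langle\Delta\hat s,\hat s\rangle_\delta+\langle\Delta\hat s,\Delta v\rangle_\delta+\langle\Delta v,v\rangle_\delta\\
&\ge\tfrac12\|\Delta\hat s+\Delta v\|_\delta^2-\tfrac\delta2\big(\|\hat s\|_\delta^2+\|v\|_\delta^2\big)\ \ge\ -10\delta S^2\ \ge\ -\tfrac\kappa4S^2 .
\end{align*}
On $\partial\DD_\delta$ we have $\Re W\ge\kappa$ and $\Re(1/\Pi)\ge1/2$. So the second and third terms of \eqref{energy} add up to at least $\frac\kappa2S^2$. By Lemma~\ref{lem:approx}, the fourth and fifth add up to at least $-4K^{-12}S^2$. With \eqref{forcing}, this gives $\frac\kappa8S^2\le CKRS$, and hence $S\le CK^2R$.

\emph{Part 4: the residual.} The operators $\Pi^{-1}$, $\Delta$, and $Z_n$ have norm at most $C$, and $Y_n$ has norm at most $C\lambda^2\le CK$. So \eqref{err} gives
\[
\|\tilde p+\tilde u\|_\delta+\|\tilde s-\tilde t\|_\delta\le CK^3R .
\]
For large $K$ and $k\ge K$, we have $(1+\delta)^{k/2}\ge K^4$. Therefore $\|\tilde p^k+\tilde u^k\|+\|\tilde s^k-\tilde t^k\|\le CR/K$ for $K\le k\le 2K$. Since $\lambda\ge1$ and $\kappa\ge1/K$, Part 1 yields
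\[
r_k\le C_1\lambda\kappa R+CR/K\le C\lambda\kappa R,
\]
which is \eqref{upperomega}.

\emph{Part 5: the bound on $\cE$.} For bounded $K$, the bound follows from \eqref{plain}. For large $K$, take $\omega=\min\{\sqrt\kappa,\ m/(41K\sqrt L)\}$. If $\omega\ge\kappa/\eta_0$, then \eqref{P4} has at most $m$ dummy variables, and
\[
\kappa^{3/2}/\omega\le C\max\{L/K,\ L^2/(m\sqrt K)\}.
\]
Otherwise $m\le CL^{3/2}$, and the bound again follows from \eqref{plain}.
\end{proof}

\begin{remark}
The objective error obeys the same rate. Convexity gives
\[
-\langle z^*,s^k-t^k\rangle\le F(s^k)+G(t^k)-F(s^*)-G(s^*)\le\langle p^k+q^k,s^k-s^*\rangle-\langle q^k,s^k-t^k\rangle .
\]
By \eqref{regbound} and the bound on $S$, we have $\|s^k-s^*\|+\|q^k-z^*\|\le CR$ for $K\le k\le2K$. So the objective error is at most $C(R+\|z^*\|)r_k$ in absolute value.
\end{remark}

\section{The limit of acceleration by dummy variables}\label{sec:lower}
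We now show that \eqref{P4} makes essentially the best use of its dummy variables.

\begin{theorem}[Lower bound for all formulations]\label{thm:lower}
Let $K\ge2$. For every formulation with $m$ dummy variables in the sense of Definition~\ref{def:form}, there are two lines in $\RR^2$, with indicator functions $F$ and $G$, and a starting pair with $R=1$ such that
\[
\max_{K\le k\le2K}\|s^k-t^k\|\ge c\left(\frac1{(m+1)\sqrt K\log^3K}+\frac1K\right).
\]
\end{theorem}

Fix the formulation. After exchanging $(F,s,z)$ and $(G,t,-z)$ if necessary, we may assume that $s$ is updated no later than $t$. Let $V=\RR\times\{0\}$, let $V_\theta$ be the line spanned by $(\cos\theta,\sin\theta)$, and take
\[
F=\iota_{V_\theta},\qquad G=\iota_V,\qquad s^0=(1,0),\qquad z^0=0,\qquad\sigma=\tan\theta\in(0,\infty).
\]
The only KKT pair is $(0,0)$, so $R=1$. Let $e_k(\sigma)$ be the second coordinate of $s^k$. Since $t^k\in V$, we have $\|s^k-t^k\|\ge|e_k(\sigma)|$. It therefore suffices to bound from below
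\[
\varepsilon=\sup\{|e_k(\sigma)|:\ \sigma>0,\ K\le k\le2K\}.
\]
Throughout this section, $N=2m+4$, $L=\log K$, and $\zeta=1-\xi$.

\subsection{ADM on two lines}
\begin{lemma}\label{lem:gen}
There is a real rational function $\Gamma$, independent of $\sigma$, such that $\Gamma(1)=1$ and
\begin{equation}\label{gen}
E_\sigma(\zeta):=\sum_{k\ge1}e_k(\sigma)\xi^{k-1}=\frac{\sigma}{\zeta\,(1+\sigma^2\Gamma(\zeta))}.
\end{equation}
For every $\sigma>0$, the roots of $1+\sigma^2\Gamma$ are simple, nonzero, and purely imaginary, and there are at most $N$ of them.
\end{lemma}
\begin{proof}
Keep $G$ and the starting pair fixed, and let $F$ be arbitrary for the moment. We have $s^k=\prox_{\mu F}(w^k)$ and $p^k=(w^k-s^k)/\mu$ for a fixed $\mu>0$, where $w^k$ depends linearly on the state after iteration $k-1$. All other operations, including the projection onto $V$, are linear, do not depend on $k$, and act on the two coordinates separately. Denote generating functions, indexed as in \eqref{gen}, by hats and coordinates by subscripts. Then
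\[
\hat w_1=S_0+S_1\hat s_1,\qquad\hat w_2=S_2\hat s_2 ,
\]
where $S_0,S_1,S_2$ are real rational functions of $\xi$ that do not depend on $F$, and $S_1(0)=S_2(0)=0$.

First take $F=\iota_{\{(1,0)\}}$. The starting pair is then a KKT pair, so $p^k=-q^k\in V^\perp$. Hence $w_1^k=s_1^k=1$ for all $k$, which shows that $S_0=(1-S_1)/\zeta$.

Now take $F=\iota_{V_\theta}$. Then $\hat s_2=\sigma\hat s_1$ and $(\hat w_1-\hat s_1)+\sigma(\hat w_2-\hat s_2)=0$. Solving for $\hat s_2$ gives \eqref{gen} with $\Gamma=(1-S_2)/(1-S_1)$.

For this $F$, the images of $\operatorname{dom}\Phi_1$ and $\operatorname{dom}\Phi_2$ under $M_1$ and $M_2$ are subspaces. Let $P_1$ and $P_2$ be the orthogonal projections onto them, and put $\Xi^k=M_1X_1^k+U^{k-1}$. Algorithm~\ref{alg} gives, for $k\ge1$,
\[
M_2X_2^k=-P_2\Xi^k,\qquad U^k=(I-P_2)\Xi^k,\qquad M_1X_1^{k+1}=P_1(2P_2-I)\Xi^k .
\]
Thus $\Xi^{k+1}=T\Xi^k$ with the Douglas--Rachford operator $T=\frac12\big(I+(2P_1-I)(2P_2-I)\big)$. Since $M_1$ and $M_2$ have full column rank, $s^{k+1}$ is a fixed linear function of $\Xi^k$.

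The matrix $2T-I$ is orthogonal. So $T$ is diagonalizable, and each nonzero eigenvalue $z$ satisfies $|2z-1|=1$, that is, $\Re(1-1/z)=0$. Moreover, $T$ is the identity on the orthogonal complement of the sum of the two subspaces, and this sum has dimension at most $N$. The finite poles of $E_\sigma$ are among the points $\zeta=1-1/z$. They are therefore simple and imaginary, and at most $N$ of them are nonzero. By \eqref{gen}, this proves the claim about the roots.
\end{proof}

\begin{lemma}\label{lem:bern}
We have $\varepsilon\ge1/(2K)$.
\end{lemma}
\begin{proof}
Formula \eqref{gen} can be written as $E_\sigma=\sin\theta\cos\theta\big/\big(\zeta(1+(\Gamma-1)\sin^2\theta)\big)$, where $\Gamma-1=O(\xi)$. So $e_K$ is an odd, $\pi$-periodic trigonometric polynomial in $\theta$ of degree at most $2K$, and its derivative at $\theta=0$ is $1$. Its maximum modulus is at most $\varepsilon$. Bernstein's inequality gives $1\le2K\varepsilon$.
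\end{proof}

Lemma~\ref{lem:bern} proves Theorem~\ref{thm:lower} if $m>\sqrt K$ or if $K$ is bounded. From now on we assume that $m\le\sqrt K$ and that $K$ is large.

By Lemma~\ref{lem:gen}, $\Gamma$ takes no negative value on $\Re\zeta>0$. Since $\Gamma$ is either identically $1$ or an open map, it has no zeros or poles there either. So $\phi=\sqrt\Gamma$ maps the right half-plane into itself and the positive axis into itself, and $\phi(1)=1$. By the Schwarz--Pick lemma, $\phi$ increases neither the hyperbolic distance to the positive axis nor the hyperbolic distance between two points of that axis. This means that
\begin{equation}\label{pick}
|\arg\phi(\zeta)|\le|\arg\zeta|,\qquad\text{and}\qquad\zeta\phi(\zeta)\text{ is nondecreasing on }(0,\infty).
\end{equation}
In particular, $\phi(\zeta)\le1/\zeta$ on $(0,1]$. A small $\varepsilon$ forces $\phi$ to be large somewhere.

\begin{lemma}\label{lem:large}
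There is $\zeta_0\in[1/K,1]$ with $\phi(\zeta_0)\ge c/(\varepsilon L^2)$.
\end{lemma}
\begin{proof}
For $\Re v>0$ we have $\int_0^\infty\frac{x^2\,dx}{(1+x^2)^2(1+v^2x^2)}=\frac{\pi}{4(1+v)^2}$. With $a=2\varepsilon$, this gives
\[
\frac{4a}\pi\int_0^\infty\frac{\sigma E_\sigma(\zeta)}{(a^2+\sigma^2)^2}\,d\sigma=\frac1{\zeta(1+a\phi(\zeta))^2}
\]
for $\xi$ near $0$. The coefficient of $\xi^{K-1}$ on the left has modulus at most $2\varepsilon/(\pi a)<1/2$. The same coefficient of $1/\zeta$ is $1$. So the coefficient of $\xi^{K-1}$ in $\big(1-(1+a\phi)^{-2}\big)/\zeta$ is at least $1/2$.

For $\Re v>0$ we have $|1-(1+v)^{-2}|\le2\min\{1,|v|\}\le3\Re\sqrt v$. Cauchy's formula on the circle of radius $r=1-1/K$ therefore yields
\[
\frac12\le C\sqrt\varepsilon\int_{-\pi}^{\pi}\frac{\Re\sqrt{\phi(1-r\ee^{\ii\tau})}}{|1-r\ee^{\ii\tau}|}\,\frac{d\tau}{2\pi}.
\]
The denominator is comparable to $\max\{1/K,|\tau|\}$. Its reciprocal is thus at most $C$ times the sum of the Poisson kernels $(1-r_l^2)/|1-r_l\ee^{\ii\tau}|^2$ with $r_l=1-2^{-l}$ and $0\le l\le\lceil\log_2K\rceil$. The numerator is nonnegative and harmonic. By Poisson's formula, the integral is at most $C\sum_l\sqrt{\phi(1-rr_l)}$. This sum has $O(L)$ terms, and each point $1-rr_l$ lies in $[1/K,1]$.
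\end{proof}

\subsection{The modes of the iteration}
If $\Gamma$ is not constant, it takes infinitely many negative values, all of them on the imaginary axis. Hence, in every case, the rational function $\Gamma(\ii\nu)$ is real and even for real $\nu$. Lemma~\ref{lem:gen} also shows that $\Gamma$ has degree at most $N$.

Call a real number $\nu$ a \emph{frequency} for $\sigma$ if $\Gamma(\ii\nu)=-\sigma^{-2}$. We discard the value of $\sigma$, if there is one, for which $\Gamma(\infty)=-\sigma^{-2}$. For every other $\sigma$, partial fractions give
\begin{equation}\label{modes}
E_\sigma(\zeta)=\frac{\gamma_0}\zeta+\sum_\nu\frac{\gamma_\nu}{\zeta-\ii\nu},\qquad
e_k(\sigma)=\gamma_0+\sum_\nu\gamma_\nu(1-\ii\nu)^{-k},
\end{equation}
where the sums run over the frequencies. Let $\cZ$ consist of $0$ and the positive zeros and poles of $\nu\mapsto\Gamma(\ii\nu)$. This set does not depend on $\sigma$ and has at most $2N+1$ points.

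\begin{lemma}\label{lem:modes}
The amplitudes $\gamma_\nu=\gamma_{-\nu}$ are real and have the following properties.
\begin{enumerate}
\item For every measurable function $\varpi\ge0$,
\[
\int_0^\infty\sum_{\nu>0}2|\gamma_\nu|\varpi(\nu)\,\frac{d\sigma}{\sigma^2}\le\int_0^\infty\varpi(\nu)\,\frac{d\nu}\nu .
\]
\item There is a number $\varrho\in[1/K,CL/K]$, depending only on $K$, such that $|\gamma_\nu|\le7\varepsilon$ whenever $\sigma\le1$, $0<\nu\le K^{-1/2}$, and $\operatorname{dist}(\nu,\cZ)\ge\varrho$.
\end{enumerate}
\end{lemma}
Part 1 is an elementary instance of spectral averaging, cf.~\cite{SW}.
\begin{proof}
\emph{Part 1.} On the open set where $\Gamma(\ii\nu)$ is finite and negative, put $\sigma(\nu)=(-\Gamma(\ii\nu))^{-1/2}$. Its derivative does not vanish, because the roots in Lemma~\ref{lem:gen} are simple. Computing the residue in \eqref{gen} gives $\gamma_\nu=\sigma^2/(2\nu\sigma'(\nu))$, which is real and even in $\nu$. The inequality follows by substituting $\sigma=\sigma(\nu)$ on each component of this set in $(0,\infty)$.

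\emph{Part 2.} We first bound all the amplitudes. Let $\nu>0$ be a frequency and let $\zeta=\nu\ee^{\ii(\pi/2-\tau)}$ with $\tau>0$ small. By \eqref{pick}, $|\arg\Gamma(\zeta)|\le\pi-2\tau$, so $|E_\sigma(\zeta)|\le\sigma/(\nu\sin2\tau)$. Letting $\tau\to0$ gives $|\gamma_\nu|\le\sigma/2$. Letting $\zeta\to0$ along the positive axis gives $0\le\gamma_0\le\sigma$. Hence, for $\sigma\le1$,
\begin{equation}\label{total}
|\gamma_0|+\sum_\nu|\gamma_\nu|\le N\le K .
\end{equation}

Let $l=\lceil2L\rceil$, $J=\lfloor K/l\rfloor$, and $\varrho=9\ee/J$. Let $\nu$ be a frequency as in the statement. Any two positive frequencies for the same $\sigma$ are separated by a point of $\cZ$, since $\sigma(\cdot)$ is strictly monotone on each component. So if $\nu'$ is another frequency or is $0$, then $|\nu'-\nu|\ge\varrho$. Consider the polynomial
\[
P(z)=w^K\Big(\frac1J\sum_{i=0}^{J-1}w^i\Big)^l,\qquad w=(1-\ii\nu)z .
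\]
Its coefficients $P_k$ vanish unless $K\le k\le2K$, and $\sum_k|P_k|\le(1+\nu^2)^K\le\ee$. At $z=(1-\ii\nu)^{-1}$ its value is $1$. At $z=(1-\ii\nu')^{-1}$ we have $|w|^2\le1+1/K$ and
\[
|w-1|=\frac{|\nu'-\nu|}{|1-\ii\nu'|}\ge\frac{|\nu'-\nu|}{2+|\nu'-\nu|}\ge\frac\varrho3 .
\]
The average in the definition of $P$ then has modulus at most $9/(J\varrho)=1/\ee$, and so $|P(z)|\le2K^{-2}$. Now evaluate $\sum_kP_ke_k(\sigma)$ by \eqref{modes}. Together with \eqref{total} and Lemma~\ref{lem:bern}, this gives $|\gamma_\nu|\le\ee\varepsilon+2/K\le7\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that $\varepsilon\le c_2/(N\sqrt KL^3)$. We derive a contradiction when $c_2$ is a small absolute constant. Together with Lemma~\ref{lem:bern}, this proves the theorem. Put
\[
\zeta_1=\max\{\zeta_0,\ 32(2N+1)\varrho\},\qquad\zeta_2=\tfrac14K^{-1/2}.
\]
For large $K$ we have $\zeta_1\le1$. By \eqref{pick} and Lemma~\ref{lem:large},
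\[
\phi(\zeta_1)\ge\frac{\zeta_0}{\zeta_1}\phi(\zeta_0)\ge\frac{c}{NL}\cdot\frac1{\varepsilon L^2}\ge\frac4{\zeta_2}.
\]
Since $\phi(\zeta)\le1/\zeta$ on $(0,1]$, it follows that $\zeta_1<\zeta_2$.

Let $\zeta_2/2\le\sigma\le\zeta_2$. Then $\sigma\phi(\zeta_2)\le1$ and $\sigma\phi(\zeta_1)\ge2$. By \eqref{gen} and \eqref{modes},
\begin{equation}\label{mass}
\frac\sigma4\le\zeta_2E_\sigma(\zeta_2)-\zeta_1E_\sigma(\zeta_1)=\sum_{\nu>0}2\gamma_\nu\varpi(\nu),\qquad
\varpi(\nu)=\frac{\zeta_2^2}{\zeta_2^2+\nu^2}-\frac{\zeta_1^2}{\zeta_1^2+\nu^2}.
\end{equation}
Note that $0\le\varpi(\nu)\le\min\{1,\ \nu/(2\zeta_1),\ \zeta_2^2/\nu^2\}$.

Let $\Omega$ be the set of $\nu>0$ such that $\nu>K^{-1/2}$ or $\operatorname{dist}(\nu,\cZ)<\varrho$. There are at most $N/2$ positive frequencies. By Part 2 of Lemma~\ref{lem:modes}, those outside $\Omega$ contribute at most $7N\varepsilon\le\sigma/8$ to \eqref{mass}. Hence
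\[
\sum_{\nu\in\Omega}2|\gamma_\nu|\varpi(\nu)\ge\frac\sigma8 .
\]
We integrate this inequality against $d\sigma/\sigma^2$ over $[\zeta_2/2,\zeta_2]$. Since $\Omega$ does not depend on $\sigma$, Part 1 of Lemma~\ref{lem:modes} gives
\[
\frac{\log2}8\le\int_\Omega\varpi(\nu)\frac{d\nu}\nu\le\frac{K\zeta_2^2}2+\frac{(2N+1)\,2\varrho}{2\zeta_1}\le\frac1{32}+\frac1{32}.
\]
This is false, because $\log2>1/2$.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together give \eqref{main}. Solving for $K$, we obtain the iteration complexity.

\begin{corollary}
Let $0<\varepsilon<1/2$. Uniformly in $m\ge0$, the least $K\ge2$ with $\cE(m,K)\le\varepsilon$ equals $(m+1)^{-2}\varepsilon^{-2}+\varepsilon^{-1}$ up to absolute constants and fixed powers of $\log(1/\varepsilon)$.
\end{corollary}

\begin{remark}
Theorem~\ref{thm:lower} concerns guarantees that hold on the whole range $K\le k\le2K$, as the usual rate estimates do. Apart from the term $1/K$, it makes no claim about a single selected iterate. It also does not cover formulations that evaluate the proximal map of $F$ or $G$ several times per iteration. The exact powers of the logarithms in \eqref{main} remain open.
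\end{remark}

\section{Application: total variation denoising with an $\ell_1$ data term}\label{sec:app}
Theorem~\ref{thm:upper} can be applied to any formulation of \eqref{uv} listed in \cite{YY} that satisfies our two assumptions. As an example, consider the model
\[
\Min_x\ \mu\|x-b\|_1+\|\nabla x\|_{2,1}
\]
for a discrete two-dimensional image $b$, where $\mu>0$ and $\nabla$ is the forward difference operator. Neither term is smooth or strongly convex. To obtain three separate subproblems, let $F$ be the indicator function of the graph $\{(x,\nabla x)\}$, and let $G(t_1,t_2)=\mu\|t_1-b\|_1+\|t_2\|_{2,1}$. Assumptions~\ref{as1} and~\ref{as2} hold, since $G$ is finite and coercive.

By \eqref{rec}, an iteration of ADM on \eqref{P4} consists of the following steps:
\begin{enumerate}
\item one projection onto the graph, which is a linear system with the matrix $\mathbf I+\nabla^*\nabla$;
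\item one proximal step for $\lambda(1+Z_n(1))G$, which separates into two shrinkage operations;
\item $O(m)$ vector additions and scalings.
\end{enumerate}

\begin{corollary}
For every $K\ge2$ and $0\le m\le\sqrt K$, this model has a formulation with at most $m$ dummy variables on which ADM produces $t^k=(t_1^k,t_2^k)$ and $q^k=(q_1^k,q_2^k)\in\partial G(t^k)$ with
\[
\|\nabla t_1^k-t_2^k\|+\|q_1^k+\nabla^*q_2^k\|\le\frac{CR\log^2K}{(m+1)\sqrt K},\qquad K\le k\le2K .
\]
The constant $C$ does not depend on $b$, $\mu$, or the size of the image.
\end{corollary}
\begin{proof}
The point $s^k$ lies on the graph, $p^k$ is orthogonal to the graph, and $\|\nabla\|^2\le8$. So the left side is at most $3\|s^k-t^k\|+3\|p^k+q^k\|$. Now apply Theorem~\ref{thm:upper}.
\end{proof}

\begin{remark}
With $m$ of order $\varepsilon^{-1/2}$, and up to logarithms, a residual of $\varepsilon R$ costs $\varepsilon^{-1}$ linear solves and $\varepsilon^{-3/2}$ vector operations. The estimate \eqref{plain} for the standard formulation gives $\varepsilon^{-2}$ for both counts.
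\end{remark}

\end{document}
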